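# The Communication Cost of Private Aggregation in Hierarchical Wireless Federated Learning to Within One Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical federated learning, $n$ clients send coded gradients to nearby base stations, which help a federator compute their sum. Colluding parties must learn nothing beyond this sum. Egger, Hofmeister, Wachter-Zeh and Bitar determined the least total communication for this task up to a factor of about three, assuming that the federator does not collude with base stations. We replace this factor by an additive term. For gradients of length $d$ and every connectivity pattern, the optimal cost lies between $dL$ and $d(L+1)$, where $L$ is the value of an explicit linear program. The constant $1$ cannot be lowered. When the federator may also collude with base stations, we give schemes for every pattern, with an additive gap independent of $n$. For networks in which every set of $k$ base stations serves some client, we find the exact optimum in both models, provided that any number of clients may collude and the number of base stations is a proper multiple of $k$. The lower bounds cover nonlinear schemes and any number of rounds among the base stations.

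## I. Introduction

In each iteration of federated learning, a federator needs the sum of the gradients computed by its clients. An individual gradient can expose the data behind it, so private aggregation protocols reveal only the sum [2]. In a wireless system, the gradients also have to be hidden from the base stations that carry them.

A client can hide its gradient by secret sharing it among the base stations in its range. Different clients reach different base stations, however, so their shares belong to different codes. Forwarding the shares separately is expensive, and adding them within groups of clients reveals the sums of those groups. We show that both problems can be solved at almost no cost beyond what the cuts of the network already require.

*Related work:* The model is due to Egger, Hofmeister, Wachter-Zeh and Bitar [1]. There are $b$ base stations, of which $z$ may collude, and client $i$ reaches $n_i=z+v_i$ of them. Under *partial collusion*, clients collude either with base stations or with the federator. Under *full collusion*, all three kinds of parties collude. The main result of [1] is a lower bound on the cost per gradient symbol,

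$$
c_{\rm LB}=c_{\rm up}+\max_i\frac{n_i}{v_i},\qquad\text{where } c_{\rm up}=\sum_{i=1}^n\frac{n_i}{v_i},
$$

together with a scheme for partial collusion within a factor $3+\frac{b-z}{n+1}$ of it. For full collusion, the scheme in [1] needs two groupings of the clients that satisfy a distance condition.

Later work on hierarchical aggregation treats clustered users [3], cyclic association [4], and colluding relays in regular networks [5]. There the users hold correlated keys in advance, whereas in [1] and here all randomness is local. Cut bounds for secure summation over general networks are studied in [6].

For $K$ fully connected users with $T$ colluders, Yi, Zhu, Wan and Tang [7] determine the cost of distributing keys. Sun [8] allows arbitrary interaction and shows that delivering the sum to a colluding server costs exactly $\frac{K(K-1)}{K-T}+1$. Secret sharing followed by Sun's protocol among the base stations therefore costs $c_{\rm up}+\frac{b(b-1)}{b-z}+1$. This treats each base station as holding a full gradient, and it can exceed the optimum by nearly $b$.

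*Contributions:* Let $c_{\rm part}$ and $c_{\rm full}$ be the optimal costs per gradient symbol. We define a linear program with value $L\ge c_{\rm LB}$ and prove, for every network,

$$
L\le c_{\rm part}<L+1,\qquad L\le c_{\rm full}\le L+1+\frac{(z-1)b}{(b-z)\min_i v_i}.
$$

The first statement lowers the factor $3+\frac{b-z}{n+1}$ to $1+\frac1{n+1}$. We also show that $c_{\rm full}<2c_{\rm LB}$ always holds.

Now suppose that every client reaches $k=z+v$ base stations, every $k$-set occurs, $b\ge2k$, $k$ divides $b$, and any number of clients may collude. Then we obtain the exact values

$$
c_{\rm part}=\frac{nk+b}{v}+1-\frac1k-\frac{zv}{bk},\qquad c_{\rm full}=\frac{nk}{v}+\frac{b(b-1)}{v(b-z)}+1 .
$$

They show that both additive terms above are best possible.

Our schemes use ramp secret sharing [9], as do [1] and [10], and the sharing of shares [11]. Padding with keys that are aggregated separately comes from [1]. Keys that are only as long as the adversary's observation are standard in secure network coding [12]. The use of $z$ dealers of zero-sum noise, and the averaging of entropy bounds over coalitions, appear in [8]. For $v=1$, the last two terms of our formula for $c_{\rm full}$ agree with Sun's rate.

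*Outline:* Section II collects the tools. Section III gives the model and the lower bound. Sections IV and V treat partial and full collusion in arbitrary networks, and Section VI gives the exact results. Section VII concludes.

## II. Preliminaries

*Notation:* We write $[b]=\{1,\dots,b\}$ and $a^+=\max\{a,0\}$. Vectors are rows unless stated otherwise. Entropies are in $q$-ary units. A set used as a subscript collects the variables indexed by its elements.

Gradients lie in $\mathbb F_q^d$ for an arbitrary prime power $q$. We describe our schemes over a sufficiently large extension field $\mathbb F$, and choose $d$ so that all lengths are integers. Grouping symbols into elements of $\mathbb F$ preserves addition and the cost per symbol.

*Secret Sharing:* By *Vandermonde blocks* of width $D$ we mean matrices $\mathbf V_1,\dots,\mathbf V_b$ whose rows have the form $(1,\alpha,\dots,\alpha^{D-1})$, with all the elements $\alpha$ distinct and nonzero. To *share* $\mathbf p\in\mathbb F^D$ with lengths $(r_u)$, where $\sum_u r_u\ge D$, choose vectors $\mathbf a_u\in\mathbb F^{r_u}$ uniformly subject to

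$$
\sum_u\mathbf a_u\mathbf V_u=\mathbf p .
$$

If $\mathbf V_u$ has more than $r_u$ rows, then $\mathbf a_u$ is extended by zeros, which are not transmitted. Shares of different lengths can thus be added. Matrices are shared row by row. Since any $D$ Vandermonde rows are independent, the following holds.

**(S)** The vectors $\mathbf p$ that have a sharing with $\mathbf a_u=\mathbf 0$ for all $u\notin\mathcal S$ form a subspace of dimension $\min\{D,\sum_{u\in\mathcal S}r_u\}$.

**Proposition 1 (Generic Completion).** *Suppose that finitely many vectors in $\mathbb F^D$ are to be chosen subject to $J$ requirements. Each requirement specifies a subspace $P$ and at least $\operatorname{codim}P$ of the vectors, and asks that together they span $\mathbb F^D$. If $|\mathbb F|>JD$, all requirements can be met.*

*Proof.* Each requirement holds if a certain determinant does not vanish. This determinant is a nonzero polynomial of degree at most $D$ in the entries of the vectors. The product of the determinants has degree less than $|\mathbb F|$, so it is nonzero at some point. ∎

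**Proposition 2 (Han's Inequality [13]).** *Let $A_1,\dots,A_m,W$ be finite random variables and let $\mathcal J$ be a uniformly random $j$-subset of $[m]$. Then $\frac1j\mathbb E_{\mathcal J}\mathrm H(A_{\mathcal J}\mid W)$ is nonincreasing in $j$.*

Applying this to the complement of $\mathcal J$ gives

$$
\mathbb E_{\mathcal J}\mathrm H(A_{\mathcal J}\mid A_{\mathcal J^c},W)\le\frac jm\mathrm H(A_{[m]}\mid W).\tag{1}
$$

Suppose further that $A_1,\dots,A_m,W$ are mutually independent and that $O$ is a function of them. Then $\mathrm H(O\mid A_{\mathcal J^c},W)=\mathrm H(A_{\mathcal J})-\mathrm H(A_{\mathcal J}\mid A_{\mathcal J^c},W,O)$, so (1) yields

$$
\mathbb E_{\mathcal J}\mathrm H(O\mid A_{\mathcal J^c},W)\ge\frac jm\mathrm H(O\mid W).\tag{2}
$$

## III. Wireless System Architecture

We use the architecture without relays of [1], writing $z\ge1$ for $z_{\rm BS}$ and $t\ge0$ for $z_{\rm UE}$. There are $n\ge2$ clients. Client $i$ holds a gradient $\mathbf g_i$ and reaches the base stations in $\mathcal U_i\subseteq[b]$, where $|\mathcal U_i|=n_i=z+v_i$ and $v_i\ge1$. Throughout, $m=b-z$.

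Clients and base stations have finite private randomness, mutually independent and independent of the gradients. A scheme uses the three kinds of links whose load is counted in [1].

1. Client $i$ sends a message $M_{iu}$ of $\ell_{iu}$ symbols to each $u\in\mathcal U_i$.
2. The base stations exchange messages for any finite number of rounds. Any two of them can communicate over a private link.
3. Base station $u$ sends a message $Y_u$ to the federator.

The order and lengths of the messages are fixed. Each message is an arbitrary function of what its sender holds at that time. The federator must recover $\boldsymbol\sigma=\sum_i\mathbf g_i$ from $Y_{[b]}$ without error. The schemes of [1] use the links in step 2 at most along a chain, while ours may use all of them.

*Adversary Model:* All parties follow the protocol. Let $\mathcal C$ be any set of at most $t$ clients and $\mathcal B$ any set of at most $z$ base stations. Under partial collusion, a coalition consists of $\mathcal C$ and $\mathcal B$, or of $\mathcal C$ and the federator. Under full collusion, it consists of $\mathcal C$, $\mathcal B$ and the federator.

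*Privacy Measure:* The view $\mathcal O$ of a coalition consists of its members' gradients, randomness and received messages. Let $\mathcal G$ denote all gradients. For every gradient distribution we require

$$
\mathrm I(\mathcal O;\mathcal G\mid\boldsymbol\sigma,\mathbf g_{\mathcal C})=0.\tag{3}
$$

This is the condition of [1], because, given $\mathbf g_{\mathcal C}$, the total sum and the sum of the honest gradients determine each other.

*Communication Cost:* The cost $C$ is the total number of symbols sent. We let $c_{\rm part}$ and $c_{\rm full}$ be the infima of $C/d$ over all $d$ and all schemes that are private in the respective model. Clearly $c_{\rm part}\le c_{\rm full}$.

Let $L$ be the value of the linear program

$$
\begin{aligned}
\text{minimize}\quad&\sum_{i\in[n]}\sum_{u\in\mathcal U_i}x_{iu}+\sum_{u\in[b]}y_u\quad\text{over }x,y\ge0\\
\text{subject to}\quad&x_{iu}\le y_u&&\text{for all }i\text{ and }u\in\mathcal U_i,\\
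&\sum_{u\in\mathcal S}x_{iu}\ge1&&\text{for all }i\text{ and }\mathcal S\subseteq\mathcal U_i\text{ with }|\mathcal S|=v_i.
\end{aligned}\tag{4}
$$

Here $x_{iu}$ models the load of an uplink, and $y_u$ the total output of a base station.

**Theorem 1 (Lower Bound on the Communication Cost).** *Every scheme that is private against $z$ base stations has $C\ge dL$. Moreover, $\sum_u\ell_{iu}\ge dn_i/v_i$ for every client, and $L\ge c_{\rm LB}$.*

*Proof.* Take independent uniform gradients and fix a client $i$. Let $R$ consist of the gradients and randomness of all other parties. Since $n\ge2$, the sum $\boldsymbol\sigma$ is independent of the pair $(\mathbf g_i,M_{i\mathcal U_i})$. For $\mathcal B\subset\mathcal U_i$ with $|\mathcal B|=z$, condition (3) therefore gives $\mathrm I(\mathbf g_i;M_{i\mathcal B})=0$. The variable $R$ is also independent of this pair, and $(R,M_{i\mathcal U_i})$ determines $\boldsymbol\sigma$ and hence $\mathbf g_i$. Thus

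$$
\mathrm H(\mathbf g_i\mid M_{i\mathcal B},R)=d,\qquad \mathrm H(\mathbf g_i\mid M_{i\mathcal U_i})=0.\tag{5}
$$

Let $o_u$ be the total number of symbols sent by base station $u$. Put $y_u=o_u/d$ and $x_{iu}=\min\{\ell_{iu},o_u\}/d$. Split $\mathcal S=\mathcal U_i\setminus\mathcal B$ into $\mathcal S_1=\{u\in\mathcal S:\ell_{iu}\le o_u\}$ and the remainder $\mathcal S_2$.

Suppose we are given $R$, $M_{i\mathcal B}$, $M_{i\mathcal S_1}$ and all messages sent by $\mathcal S_2$. Then we can compute the messages of all other base stations in chronological order, and so recover $\boldsymbol\sigma$ and $\mathbf g_i$. By (5),

$$
d\le\sum_{u\in\mathcal S_1}\ell_{iu}+\sum_{u\in\mathcal S_2}o_u=d\sum_{u\in\mathcal S}x_{iu}.
$$

Hence $(x,y)$ is feasible, and its objective value is at most $C/d$.

For any feasible point, averaging the constraints of client $i$ gives $\sum_ux_{iu}\ge n_i/v_i$. Together with $\sum_uy_u\ge\max_i\sum_ux_{iu}$, this proves the other two claims. ∎

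**Remark 1.** The value $L$ can be computed in polynomial time. The covering constraints of client $i$ may be replaced by $x_{iu}\le\mu_i$ and $\sum_ux_{iu}\ge1+z\mu_i$, with a new variable $\mu_i$. These imply the old constraints. Conversely, they hold once the $z$ largest $x_{iu}$ are lowered to the next largest value.

The point $x_{iu}=1/v_i$, $y_u=1/v_{\min}$ is feasible, where $v_{\min}=\min_iv_i$. Every feasible point has $\sum_{i,u}x_{iu}\ge c_{\rm up}$. Therefore

$$
L\le c_{\rm up}+\frac b{v_{\min}},\qquad\text{and}\qquad\sum_uy_u\le\frac b{v_{\min}}\ \text{ at every optimum.}\tag{6}
$$

All our schemes are linear in the gradients and in uniform randomness. In particular, a uniform solution of a linear system is a fixed linear solution plus a uniform element of the kernel. We verify privacy with the following standard criterion.

**Proposition 3 (Privacy of Linear Schemes).** *Fix a linear scheme and a coalition. Suppose that for all gradients $(\boldsymbol\delta_i)$ with $\sum_i\boldsymbol\delta_i=\mathbf 0$ and $\boldsymbol\delta_{\mathcal C}=\mathbf 0$, some value of the randomness makes the coalition's view zero. Then (3) holds.*

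*Proof.* Translation by that value preserves the distribution of the randomness. Hence the view has the same distribution under $(\mathbf g_i)$ as under $(\mathbf g_i+\boldsymbol\delta_i)$. Its distribution given $\mathcal G$ thus depends only on $(\boldsymbol\sigma,\mathbf g_{\mathcal C})$. ∎

When applying the criterion, we always give the clients in $\mathcal C$ zero randomness. If base stations collude, we may assume $|\mathcal B|=z$.

## IV. Private Aggregation with Partial Collusion

Fix a rational optimum $(x,y)$ of (4). We divide each load between the padded gradients, which the base stations add up, and the keys, which go straight to the federator. The division is given by the increasing functions

$$
\varphi(s)=\frac{s}{1+zs},\qquad\psi(s)=s-\varphi(s)=\frac{zs^2}{1+zs}.
$$

Since both are increasing, each part of $x_{iu}$ fits into the corresponding part of $y_u$.

**Lemma 1.** *For every client $i$ and every $v_i$-subset $\mathcal S$ of $\mathcal U_i$,*

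$$
\sum_{u\in\mathcal U_i}\varphi(x_{iu})\ge1,\qquad\sum_{u\in\mathcal S}\psi(x_{iu})\ge\max\Big\{\frac z{n_i},\ 1-\sum_{u\in\mathcal S}\varphi(x_{iu})\Big\}.
$$

*Proof.* Let $\mu$ be the $(z+1)$-th largest $x_{iu}$. The $v_i$ smallest values are at most $\mu$ and add up to at least $1$, so they contribute at least $1/(1+z\mu)$ to the first sum. The other $z$ values contribute at least $z\mu/(1+z\mu)$.

The function $\psi$ is convex and increasing, so the second sum is at least $v_i\psi(1/v_i)=z/n_i$. The remaining bound follows from $\varphi(s)+\psi(s)=s$. ∎

Put $D=d/b$. Let $\mathbf V_u$ be Vandermonde blocks of width $D$ with $\varphi(y_u)D$ rows. Let $\mathbf Q_u\in\mathbb F^{\psi(y_u)d\times d}$ be public matrices, to be chosen in Theorem 2.

*a) Key Generation and Padding:* Client $i$ sends an independent uniform key $\mathbf k_{iu}$ of length $\psi(x_{iu})d$ to each $u\in\mathcal U_i$. With the keys extended by zeros, it computes

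$$
(\mathbf p_{i1},\dots,\mathbf p_{ib})=\mathbf g_i-\sum_{u\in\mathcal U_i}\mathbf k_{iu}\mathbf Q_u,\qquad\mathbf p_{ih}\in\mathbb F^D.\tag{7}
$$

*b) Aggregation Through the Base Stations:* Base station $h$ is responsible for block $h$. If $h\in\mathcal U_i$, client $i$ sends $\mathbf p_{ih}$ to it directly. Otherwise the client shares $\mathbf p_{ih}$ among $\mathcal U_i$ with lengths $\varphi(x_{iu})D$, which Lemma 1 permits. Each base station $u\ne h$ adds the shares it received for block $h$ and sends the result to $h$. From these sums and the directly received blocks, $h$ computes $\sum_i\mathbf p_{ih}$.

*c) Decoding by the Federator:* Base station $h$ sends $\sum_i\mathbf p_{ih}$ and $\sum_i\mathbf k_{ih}$ to the federator, which obtains $\boldsymbol\sigma$ from (7).

### A. Privacy Analysis

**Theorem 2 (Privacy with Partial Collusion).** *The matrices $\mathbf Q_u$ can be chosen so that the scheme is private under partial collusion for every $t$.*

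The proof is in Appendix A.

### B. Analysis of Communication Cost

**Theorem 3 (Communication Cost with Partial Collusion).** *For every network and every $t$,*

$$
L\ \le\ c_{\rm part}\ \le\ L+1-\frac1b\sum_{u}\varphi(y_u)\ \le\ L+1-\frac1b .
$$

*In particular, the cost of the scheme is less than $1+\frac1{n+1}$ times the optimum.*

*Proof.* The lower bound is Theorem 1. Per gradient symbol, client $i$ sends

$$
\sum_u\psi(x_{iu})+\frac{n_i}b+\frac{b-n_i}b\sum_u\varphi(x_{iu})\le\sum_ux_{iu}
$$

symbols, by the first part of Lemma 1. The base stations send at most $\frac{b-1}b\sum_u\varphi(y_u)$ symbols to each other and $1+\sum_u\psi(y_u)$ to the federator. Adding the three terms gives the upper bound. Finally, $\sum_u\varphi(y_u)\ge1$ by Lemma 1, and $L\ge c_{\rm LB}>n+1$. ∎

### C. Numerical Evaluation

Take the parameters $n=10^4$, $b=100$ and $z=3$ used in [1], with all $v_i=5$. Then $c_{\rm LB}=16\,001.6$. Depending on the connectivity, the scheme of [1] sends between about $26\,100$ and $42\,100$ symbols per gradient symbol. By (6) and Theorem 3, ours sends fewer than $16\,021$ for every connectivity.

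## V. Private Aggregation with Full Collusion

We give two schemes. In both, $D=d/m$, and gradients are written as $m\times D$ matrices. Fix column vectors $\boldsymbol\omega_1,\dots,\boldsymbol\omega_b\in\mathbb F^m$ of which any $m$ are independent.

*a) Resharing by the Base Stations:* Let $(x,y)$ be a rational feasible point of (4), and let $\mathbf V_u$ be Vandermonde blocks of width $D$ with $y_uD$ rows. Client $i$ shares $\mathbf g_i$ among $\mathcal U_i$ with lengths $x_{iu}D$. Base station $u$ adds its shares into a matrix $\mathbf A_u$, so that $\sum_u\mathbf A_u\mathbf V_u=\boldsymbol\sigma$.

Each base station $h\le z$ draws row vectors $(\mathbf s_{uh})_{u\in[b]}$ uniformly subject to $\sum_u\mathbf s_{uh}\mathbf V_u=\mathbf 0$, and sends $\mathbf s_{uh}$ to $u$. Base station $u$ then finds the unique vectors $\mathbf s_{uh}$, $h>z$, for which

$$
\mathbf A_u=\sum_{h\in[b]}\boldsymbol\omega_h\mathbf s_{uh},\tag{8}
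$$

and sends $\mathbf s_{uh}$ to $h$. Each $h>z$ sends $\mathbf f_h=\sum_u\mathbf s_{uh}\mathbf V_u$ to the federator, which computes $\boldsymbol\sigma=\sum_{h>z}\boldsymbol\omega_h\mathbf f_h$. Every $\mathbf s_{uh}$ with $u\ne h$ is transmitted once, so

$$
\frac Cd=\sum_{i,u}x_{iu}+\frac{b-1}{b-z}\sum_uy_u+1.\tag{9}
$$

*b) Resharing by the Clients:* First discard all base stations that serve no client, and let $b$ and $m$ refer to the remaining network. Client $i$ draws $(\mathbf p_{ih})_{h\in[b]}$ uniformly subject to $\sum_h\boldsymbol\omega_h\mathbf p_{ih}=\mathbf g_i$. If $h\in\mathcal U_i$, it sends $\mathbf p_{ih}$ to $h$. Otherwise it shares $\mathbf p_{ih}$ among $\mathcal U_i$ with lengths $D/v_i$, using Vandermonde blocks that depend only on $\mathcal U_i$.

The base stations add the shares for $h$ that come from clients with the same connectivity set, and forward these sums to $h$. Base station $h$ sends $\sum_i\mathbf p_{ih}$ to the federator, which computes $\boldsymbol\sigma=\sum_h\boldsymbol\omega_h\sum_i\mathbf p_{ih}$.

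**Theorem 4 (Communication Cost with Full Collusion).** *Let $\mathscr U$ be the family of distinct connectivity sets. For every network and every $t$,*

$$
L\le c_{\rm full}\le L+1+\frac{(z-1)b}{(b-z)v_{\min}}\tag{10}
$$

*and*

$$
c_{\rm full}\le c_{\rm up}+\sum_{\mathcal U\in\mathscr U}\frac{|\mathcal U|}{|\mathcal U|-z}<2c_{\rm LB}.\tag{11}
$$

*If the sets in $\mathscr U$ are pairwise disjoint, then $c_{\rm part}=c_{\rm full}=L$, and the first inequality in (11) is an equality.*

The cost derived in [1] for *partial* collusion is the middle expression of (11) plus $n+b$. Thus full collusion can be handled more cheaply than that on every network.

*Proof.* Both schemes are private by Theorem 5 below. Evaluating (9) at an optimum of (4) and using (6) gives (10).

In the second scheme, client $i$ sends $\frac1m\big(n_i+(b-n_i)\frac{n_i}{v_i}\big)=\frac{n_i}{v_i}$ symbols per gradient symbol. The base stations send

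$$
\sum_{\mathcal U\in\mathscr U}\frac{|\mathcal U|}{|\mathcal U|-z}\cdot\frac{b-|\mathcal U|}{m}+\frac bm=\sum_{\mathcal U\in\mathscr U}\frac{|\mathcal U|}{|\mathcal U|-z}-\frac{\sum_{\mathcal U\in\mathscr U}|\mathcal U|-b}{m}.
$$

The last fraction is nonnegative because $\mathscr U$ covers the remaining base stations. The sum before it is at most $c_{\rm up}$, which proves (11).

Finally, every feasible point of (4) has $\sum_{u\in\mathcal U}y_u\ge|\mathcal U|/(|\mathcal U|-z)$ for each $\mathcal U\in\mathscr U$. For disjoint sets these bounds add up, so $L$ is at least the middle expression of (11). ∎

**Theorem 5 (Privacy with Full Collusion).** *Both schemes are private under full collusion for every $t$.*

The proof is in Appendix B.

**Example 1.** The example in [1] has $b=5$, $z=2$, $t=1$ and

$$
\mathcal U_1=\mathcal U_2=\{1,2,3,5\},\quad\mathcal U_3=[5],\quad\mathcal U_4=\{2,3,4,5\},\quad\mathcal U_5=\{1,2,4,5\},\quad\mathcal U_6=\{1,2,5\}.
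$$

The point $x_{iu}=1/v_i$, $y=(1,1,\frac12,\frac12,1)$ has value $50/3$, and it is optimal. Indeed, client 6 forces $y_1,y_2,y_5\ge1$. Client 1 has $\sum_ux_{1u}\ge\max\{2,3-2y_3\}\ge\frac52-y_3$, and the same holds for client 5 with $y_4$. The values of $C/d$ compare as follows.

| | Lower bound | Partial collusion | Full collusion |
|---|---|---|---|
| Reported in [1] | 15.67 | 23.33 | 48 |
| Theorems 1 and 3, and (9) | 16.67 | 17.37 | 19 |

## VI. Private Aggregation in Regular Networks

Call a network *$k$-regular* if every client reaches exactly $k=z+v$ base stations. Call it *complete* if, in addition, every $k$-subset of $[b]$ is the connectivity set of at least one client. For fixed $b$ and $k$, independent uniform connectivity sets give a complete network with probability tending to one as $n$ grows.

**Theorem 6 (Exact Communication Cost).** *Every $k$-regular network satisfies, for every $t$,*

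$$
c_{\rm part}\le\frac{nk+b}v+1-\frac1k-\frac{zv}{bk},\tag{12}
$$

$$
c_{\rm full}\le\frac{nk}v+\frac{b(b-1)}{v(b-z)}+1.\tag{13}
$$

1. *If the network is complete, $b\ge2k$ and $t\ge n-2$, then (13) is an equality. If also $k$ divides $b$, then (12) is an equality.*
2. *If every set of $v+1$ base stations is contained in the connectivity sets of more than $t$ clients, then $c_{\rm part}=c_{\rm full}=(nk+b)/v$.*

In both cases every $v$-set of base stations lies in some $\mathcal U_i$. Averaging the constraints of (4) then gives $\sum_uy_u\ge b/v$, so $L=(nk+b)/v$ by (6).

In case 1, the upper bound in (10) is therefore attained. Moreover, for fixed $z$, $b=2k$ and $v\to\infty$, we get $c_{\rm part}-L\to1$. So for no $z$ can the constant in $c_{\rm part}<L+1$ be lowered.

Bound (13) is (9) with $x_{iu}=y_u=1/v$. Bound (12) needs a further scheme, which combines the ideas of Sections IV and V.

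*a) Public Parameters:* Write gradients as $b\times kv$ matrices, so that $d=bkv$. We call the first $zv$ columns the *left part* and the last $v^2$ columns the *right part*.

Let $\mathbf V_u=(\mathbf V'_u,\mathbf V''_u)$ be Vandermonde blocks of width $kv$ with $v$ rows, split in the same way. Any $k$ of the $\mathbf V_u$ stack to an invertible matrix, and so do any $v$ of the $\mathbf V''_u$. Let $\boldsymbol\Omega\in\mathbb F^{b\times z}$ be a matrix in which any $z$ rows are independent.

Choose subspaces $W_u\subseteq\mathbb F^{b\times zv}$ of dimension $bz$ with two properties: $W_u$ contains all matrices supported on row $u$, and any $v$ of the $W_u$ span the whole space. They exist by Proposition 1. Indeed, $v$ rows account for $zv^2$ dimensions, and adding $z(b-v)$ generic vectors to each $W_u$ supplies the remaining $zv(b-v)$.

*b) Secret Sharing:* Client $i$ draws $\mathbf A_{iu}\in\mathbb F^{b\times v}$ and $\mathbf K_{iu}\in W_u$ uniformly subject to

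$$
\sum_{u\in\mathcal U_i}\big(\mathbf A_{iu}\mathbf V_u+(\mathbf K_{iu},\mathbf 0)\big)=\mathbf g_i,\tag{14}
$$

and sends both to $u$. Base station $u$ forms the sums $\mathbf A_u$ and $\mathbf K_u$ over its clients.

*c) Processing by the Base Stations:* Each $h\le z$ draws vectors $\mathbf s_{uh}\in\mathbb F^v$, $u\in[b]$, uniformly subject to $\sum_u\mathbf s_{uh}\mathbf V''_u=\mathbf 0$, and sends $\mathbf s_{uh}$ to $u$. Base station $u$ finds the unique decomposition

$$
\mathbf A_u=\mathbf S_u+\boldsymbol\Omega\mathbf N_u,\qquad\mathbf N_u\in\mathbb F^{z\times v},\tag{15}
$$

in which the first $z$ rows of $\mathbf S_u$ are $\mathbf s_{u1},\dots,\mathbf s_{uz}$. For $h>z$, it sends row $h$ of $\mathbf S_u$, denoted $\mathbf s_{uh}$, to $h$. Now every $h$ knows $(\mathbf f'_h,\mathbf f''_h)=\sum_u\mathbf s_{uh}\mathbf V_u$, and $\mathbf f''_h=\mathbf 0$ for $h\le z$.

*d) Decoding by the Federator:* Let $\mathbf e_h$ be the $h$-th unit column vector. Base station $h$ sends $\mathbf N_h$, the element $\mathbf K_h+\mathbf e_h\mathbf f'_h$ of $W_h$, and, if $h>z$, the vector $\mathbf f''_h$. By (14) and (15),

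$$
\boldsymbol\sigma=\sum_h\boldsymbol\Omega\mathbf N_h\mathbf V_h+\sum_h(\mathbf K_h+\mathbf e_h\mathbf f'_h,\ \mathbf e_h\mathbf f''_h).
$$

Each of the $nk$ uplinks carries $bv+bz=d/v$ symbols. The base stations exchange $b(b-1)v$ symbols and send $bzv+b^2z+(b-z)v^2$ symbols to the federator. The total, divided by $d$, is the right side of (12).

Appendix C proves the privacy of this scheme and case 2. Appendix D proves the lower bounds of case 1.

## VII. Conclusion

Under partial collusion, a linear program determines the cost of private aggregation in every network to within less than one gradient. Under full collusion, the gap to the same program is bounded independently of the number of clients. The exact results for complete networks show that both gaps are sharp. The exact cost for an arbitrary connectivity pattern remains open. We have not treated dropouts, messages from base stations to clients, or the additional relay layer of [1].

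## Appendix

### A. Proof of Theorem 2

We apply Proposition 3. For a coalition containing the federator, set all randomness to zero. The federator then receives zero keys and the blocks of $\sum_i\boldsymbol\delta_i=\mathbf 0$.

Now fix a $z$-set $\mathcal B$ and a client $i$. Put $\mathcal S=\mathcal U_i\setminus\mathcal B$ and

$$
\Phi=\sum_{u\in\mathcal S}\varphi(x_{iu}),\qquad\Psi=\sum_{u\in\mathcal S}\psi(x_{iu}).
$$

Since $|\mathcal S|\ge v_i$, Lemma 1 gives $\Psi\ge z/n_i$ and $\Psi\ge(1-\Phi)^+$. Let $P_{i,\mathcal B}$ be the space of padded gradients $(\mathbf p_1,\dots,\mathbf p_b)$ such that

- $\mathbf p_h=\mathbf 0$ for $h\in\mathcal B$, and
- for $h\notin\mathcal B\cup\mathcal U_i$, the block $\mathbf p_h$ has a sharing by client $i$ that vanishes on $\mathcal B$.

By (S),

$$
\operatorname{codim}P_{i,\mathcal B}\le zD+(b-n_i)(1-\Phi)^+D\le n_i\Psi D+(b-n_i)\Psi D=\Psi d .
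$$

The keys $\mathbf k_{iu}$, $u\in\mathcal S$, multiply exactly $\Psi d$ rows of the matrices $\mathbf Q_u$. By Proposition 1, if $|\mathbb F|>dn\binom bz$, we can choose these matrices so that those rows and $P_{i,\mathcal B}$ span $\mathbb F^d$ for all $i$ and $\mathcal B$ simultaneously.

Consequently, for any $\boldsymbol\delta_i$ there are keys, zero on $\mathcal B$, for which the padded gradient (7) lies in $P_{i,\mathcal B}$. Use the zero sharing for the blocks $h\in\mathcal B\setminus\mathcal U_i$. Use sharings that vanish on $\mathcal B$ for the other blocks $h\notin\mathcal U_i$.

Do this for every client outside $\mathcal C$. Then $\mathcal B$ receives only zeros from the clients. From other base stations it receives only sums of shares of blocks $h\in\mathcal B$, and these are zero as well. ∎

### B. Proof of Theorem 5

Fix $\mathcal B$, $\mathcal C$ and $(\boldsymbol\delta_i)$ as in Proposition 3.

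*First scheme.* By (4) and (S), each $\boldsymbol\delta_i$ has a sharing that vanishes on $\mathcal B$. With these sharings, $\mathbf A_u=\mathbf 0$ for $u\in\mathcal B$, and $\sum_u\mathbf A_u\mathbf V_u=\mathbf 0$. Take the unique solution of (8) with $\mathbf s_{uh}=\mathbf 0$ for $h\in\mathcal B$. It also has $\mathbf s_{uh}=\mathbf 0$ for $u\in\mathcal B$, and

$$
\sum_{h\notin\mathcal B}\boldsymbol\omega_h\sum_u\mathbf s_{uh}\mathbf V_u=\mathbf 0 .
$$

The vectors $\boldsymbol\omega_h$, $h\notin\mathcal B$, are independent, so $\sum_u\mathbf s_{uh}\mathbf V_u=\mathbf 0$ for every $h$. For $h\le z$, this says that $(\mathbf s_{uh})_u$ is an admissible value of the randomness of $h$. For $h>z$, it says that $\mathbf f_h=\mathbf 0$. The coalition's view is therefore zero.

*Second scheme.* Choose $\mathbf p_{ih}=\mathbf 0$ for $h\in\mathcal B$, with the zero sharing where one is needed. For the remaining $h\notin\mathcal U_i$, choose sharings that vanish on $\mathcal B$, which exist by (S). Then $\mathcal B$ receives only zeros. Since $\sum_{h\notin\mathcal B}\boldsymbol\omega_h\sum_i\mathbf p_{ih}=\mathbf 0$, so does the federator. ∎

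### C. Proof of Theorem 6: Achievability

We apply Proposition 3 to the scheme of Section VI.

*Coalitions with the federator.* Solve (14) for $\boldsymbol\delta_i$ with all $\mathbf K_{iu}=\mathbf 0$. Then $\sum_u\mathbf A_u\mathbf V_u=\mathbf 0$. Hence $\mathbf S_u=\mathbf A_u$ and $\mathbf N_u=\mathbf 0$ arise from admissible randomness, and all $\mathbf f'_h$ and $\mathbf f''_h$ vanish. The federator receives only zeros.

*Coalitions with base stations.* For each $i$, solve (14) using only $v$ base stations outside $\mathcal B$. To do so, first match the right part with the $\mathbf A_{iu}$, and then the left part with the $\mathbf K_{iu}$. Next choose $\mathbf N_u$ in (15) so that the rows of $\mathbf S_u$ indexed by $\mathcal B$ vanish. For $u\in\mathcal B$ we have $\mathbf A_u=\mathbf 0$ and hence $\mathbf S_u=\mathbf 0$.

The right part of $\sum_i\boldsymbol\delta_i=\mathbf 0$ reads

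$$
\sum_u\mathbf S_u\mathbf V''_u+\boldsymbol\Omega\sum_u\mathbf N_u\mathbf V''_u=\mathbf 0 .
$$

The rows indexed by $\mathcal B$ give $\sum_u\mathbf N_u\mathbf V''_u=\mathbf 0$, and therefore $\sum_u\mathbf S_u\mathbf V''_u=\mathbf 0$. So the randomness is admissible. Since $\mathbf s_{uh}=\mathbf 0$ whenever $u$ or $h$ lies in $\mathcal B$, the view is zero. This proves (12).

*Case 2.* Let $d=v$, and let each $\mathbf V_u$ be a single Vandermonde row. Each client shares its gradient with one symbol per base station. Each base station $u$ sends the sum $a_u$ of its symbols to the federator. The cost is $nk+b=dL$.

To prove privacy under full collusion, start with sharings of the $\boldsymbol\delta_i$ that vanish on $\mathcal B$. Then $(a_u)$ is a linear dependency among the rows $\mathbf V_u$, $u\notin\mathcal B$. It is a sum of dependencies each supported on at most $v+1$ base stations outside $\mathcal B$. By assumption, each such support lies in the connectivity set of a client outside $\mathcal C$. Subtract each dependency from the sharing of such a client. The gradients do not change, the shares on $\mathcal B$ remain zero, and all $a_u$ become zero. ∎

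### D. Proof of Theorem 6: Converse

Consider a complete network with $b\ge2k$ and $t\ge n-2$, and take independent uniform gradients. Let $X$ be the number of symbols exchanged among base stations and $X_F$ the number sent to the federator. Define the excess upload

$$
E=\sum_iE_i,\qquad E_i=\sum_u\ell_{iu}-\frac{dk}v .
$$

Theorem 1 gives $E_i\ge0$, and

$$
C=\frac{dnk}v+E+X+X_F.\tag{16}
$$

Write $\ell(\mathcal S,\mathcal T)$ for the number of symbols sent from base stations in $\mathcal S$ to base stations in $\mathcal T$. Let $Z_u$ be the randomness of base station $u$, and let $M$ denote all client messages.

**Lemma 2.** *Every private scheme satisfies*

$$
\frac{b-k}v\,d\le\alpha+\frac vbE+\frac{m(b-k)}{b(b-1)}X,\tag{17}
$$

*with $\alpha=0$ under full collusion and $\alpha=\frac{b-k}{b-v}(X_F-d)$ under partial collusion.*

*Proof.* Fix a $z$-set $\mathcal B$ and put $\mathcal A=[b]\setminus\mathcal B$. The set $\mathcal I=\{i:\mathcal B\subset\mathcal U_i\}$ contains at least two clients, so all other clients may collude with $\mathcal B$. Let $\Xi$ consist of

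- the gradients and randomness of the clients outside $\mathcal I$,
- the randomness $Z_{\mathcal B}$, and
- the messages $M_{i\mathcal B}$ for $i\in\mathcal I$.

Let $O=(O_1,O_2,\dots)$ list the messages from $\mathcal A$ to $\mathcal B$ in chronological order. Under full collusion, append $Y_{\mathcal A}$ to $O$. In both models, $\Gamma=(O,\Xi)$ is a function of the view of an admissible coalition, and $\Gamma$ determines $Y_{\mathcal B}$.

Let $\mathcal S$ be a uniformly random $v$-subset of $\mathcal A$, and put $\mathcal T=\mathcal A\setminus\mathcal S$. Let $R_{\mathcal T}$ consist of $Z_{\mathcal T}$ and all client messages to $\mathcal T$. By completeness, some client has connectivity set $\mathcal B\cup\mathcal S$ and thus sends nothing to $\mathcal T$. Applying (5) to this client shows that

$$
\boldsymbol\sigma\ \text{ is uniform and independent of }(R_{\mathcal T},\Xi).\tag{18}
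$$

*Step 1: the coalition learns little about $M$.* By (5), $M$ determines $\mathcal G$, and $\mathrm H(\mathcal G\mid\Xi)=|\mathcal I|d$. Hence

$$
\mathrm H(M\mid\mathcal G,\Xi)=\mathrm H(M\mid\Xi)-|\mathcal I|d\le e_{\mathcal B}:=\sum_{i\in\mathcal I}\Big(\sum_{u\in\mathcal U_i\setminus\mathcal B}\ell_{iu}-d\Big).
$$

Privacy and (18) give $\mathrm I(\mathcal G;O\mid\Xi)=\mathrm I(\boldsymbol\sigma;O\mid\Xi)=d-\mathrm H(\boldsymbol\sigma\mid\Gamma)$. Therefore

$$
\mathrm I(M;O\mid\Xi)\le d-\mathrm H(\boldsymbol\sigma\mid\Gamma)+e_{\mathcal B}.\tag{19}
$$

*Step 2: the cut around $\mathcal S$.* Let $N$ denote the messages from $\mathcal S$ to $\mathcal T$. For $u\in\mathcal A$, put

$$
\rho_u=\sum_{j:\ u\text{ sends }O_j}\mathrm H(O_j\mid O_1,\dots,O_{j-1},\Xi),
$$

so that $\sum_{u\in\mathcal A}\rho_u=\mathrm H(O\mid\Xi)$. Every message sent by $\mathcal T$ is a function of $R_{\mathcal T}$, $\Xi$ and the earlier messages in $(O,N)$, because these suffice to simulate $\mathcal T\cup\mathcal B$. The chain rule in chronological order thus gives

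$$
\mathrm H(O,N\mid R_{\mathcal T},\Xi)\le\sum_{u\in\mathcal S}\rho_u+\ell(\mathcal S,\mathcal T).
$$

On the other hand,

$$
\begin{aligned}
\mathrm H(O,N\mid R_{\mathcal T},\Xi)&=\mathrm I(M;O,N\mid R_{\mathcal T},\Xi)+\mathrm H(O,N\mid M,Z_{\mathcal T},\Xi)\\
&\ge\mathrm I(\boldsymbol\sigma;O,N\mid R_{\mathcal T},\Xi)+\mathrm H(O\mid M,Z_{\mathcal T},\Xi)\\
&\ge d-\mathrm H(\boldsymbol\sigma\mid Y_{\mathcal T},\Gamma)+\mathrm H(O\mid M,Z_{\mathcal T},\Xi).
\end{aligned}
$$

The last line uses (18) and the fact that $(O,N,R_{\mathcal T},\Xi)$ determines $Y_{\mathcal T}$.

The variables $Z_u$, $u\in\mathcal A$, are independent of each other and of $(M,\Xi)$, and together with $(M,\Xi)$ they determine $O$. By (2), the last term has mean at least $\frac vm\mathrm H(O\mid M,\Xi)$. Averaging both bounds over $\mathcal S$ and using (19), we obtain

$$
d-\mathbb E_{\mathcal S}\mathrm H(\boldsymbol\sigma\mid Y_{\mathcal T},\Gamma)\le\frac vm\big(d-\mathrm H(\boldsymbol\sigma\mid\Gamma)+e_{\mathcal B}\big)+\mathbb E_{\mathcal S}\,\ell(\mathcal S,\mathcal T).\tag{20}
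$$

*Step 3: the messages to the federator.* Put

$$
a_{\mathcal B}=\mathbb E_{\mathcal S}\mathrm H(Y_{\mathcal T}\mid\boldsymbol\sigma,\Gamma),\qquad\gamma=\mathbb E_{\mathcal S}\mathrm H(Y_{\mathcal S}\mid Y_{\mathcal T},\boldsymbol\sigma,\Gamma).
$$

Since $(Y_{\mathcal A},\Gamma)$ determines $\boldsymbol\sigma$, inequality (1) gives

$$
\begin{aligned}
\mathbb E_{\mathcal S}\mathrm H(\boldsymbol\sigma\mid Y_{\mathcal T},\Gamma)+\gamma&=\mathbb E_{\mathcal S}\mathrm H(Y_{\mathcal S}\mid Y_{\mathcal T},\Gamma)\\
&\le\frac vm\mathrm H(Y_{\mathcal A}\mid\Gamma)=\frac vm\big(\mathrm H(\boldsymbol\sigma\mid\Gamma)+a_{\mathcal B}+\gamma\big).
\end{aligned}
$$

As $v\le m$ and $\gamma\ge0$, we may delete $\gamma$ on both sides. Add the result to (20) and multiply by $m/v$. With $m-v=b-k$, this yields

$$
\frac{b-k}v\,d\le a_{\mathcal B}+e_{\mathcal B}+\frac mv\,\mathbb E_{\mathcal S}\,\ell(\mathcal S,\mathcal T).\tag{21}
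$$

*Step 4: averaging over $\mathcal B$.* For uniform $\mathcal B$, the triple $(\mathcal B,\mathcal S,\mathcal T)$ is a uniform ordered partition of $[b]$ with sizes $z$, $v$ and $b-k$. Hence

$$
\mathbb E\,\ell(\mathcal S,\mathcal T)=\frac{v(b-k)}{b(b-1)}X,\qquad\mathbb E\,e_{\mathcal B}=\frac{\binom kz}{\binom bz}\cdot\frac vkE\le\frac vbE,
$$

where the inequality uses $z\ge1$.

Under full collusion, $\Gamma$ contains $Y_{\mathcal T}$, so $a_{\mathcal B}=0$. Under partial collusion, let $\eta_j$ be the mean of $\mathrm H(Y_{\mathcal J}\mid\boldsymbol\sigma)$ over all $j$-subsets $\mathcal J$ of $[b]$. Since $\Gamma$ determines $Y_{\mathcal B}$, Proposition 2 gives

$$
\mathbb E\,a_{\mathcal B}\le\mathbb E\,\mathrm H(Y_{\mathcal T}\mid Y_{\mathcal B},\boldsymbol\sigma)=\eta_{b-v}-\eta_z\le\frac{b-k}{b-v}\,\eta_{b-v}.
$$

Finally, $\eta_{b-v}\le\mathrm H(Y_{[b]}\mid\boldsymbol\sigma)=\mathrm H(Y_{[b]})-d\le X_F-d$. Substituting these bounds into the average of (21) proves (17). ∎

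The next lemma adapts the coalition bound of [8] to groups of parties.

**Lemma 3.** *If $k$ divides $b$, privacy against the federator and $n-2$ clients implies $X\ge d(b-1)/k$.*

*Proof.* Partition $[b]$ into $k$-sets $\mathcal S_1,\dots,\mathcal S_r$, where $r=b/k\ge2$. Relabel the clients so that $\mathcal U_j=\mathcal S_j$ for $j\le r$, and let all other clients collude with the federator. Let $\Xi$ consist of the gradients and randomness of these other clients. Let $\Theta_j$ be the randomness of client $j$ and of the base stations in $\mathcal S_j$. Write $Y=Y_{[b]}$, and let the subscript $-j$ stand for $[r]\setminus\{j\}$.

Given $(\mathbf g_{-j},\Theta_{-j},\Xi)$, the messages $Y$ determine $\mathbf g_j$, and the messages from $\mathcal S_j$ to $\mathcal S_j^c$ determine $Y_{\mathcal S_j^c}$. Hence

$$
d+\mathrm H(Y\mid\mathcal G,\Theta_{-j},\Xi)=\mathrm H(Y\mid\mathbf g_{-j},\Theta_{-j},\Xi)\le\ell(\mathcal S_j,\mathcal S_j^c)+\mathrm H(Y_{\mathcal S_j}\mid Y_{\mathcal S_j^c},\Xi).
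$$

Sum over $j$, and apply (2) on the left and (1) on the right:

$$
rd+\mathrm H(Y\mid\mathcal G,\Xi)\le\sum_j\ell(\mathcal S_j,\mathcal S_j^c)+\mathrm H(Y\mid\Xi).
$$

Privacy gives $\mathrm I(\mathcal G;Y\mid\Xi)\le d$. Thus at least $(r-1)d=d(b-k)/k$ symbols pass between different parts. A uniformly random partition separates two given base stations with probability $(b-k)/(b-1)$. Averaging over partitions proves the claim. ∎

*Full collusion.* By Lemma 2,

$$
X+\frac{(b-1)v}{m(b-k)}E\ge\frac{b(b-1)}{vm}\,d .
$$

Since $b\ge2k$, we have $m(b-k)\ge mk=bv+z(b-k)\ge bv$, so the coefficient of $E$ is at most one. Correctness gives $X_F\ge d$. By (16), $C/d$ is at least the right side of (13).

*Partial collusion.* Put $\theta=\frac{(b-z)(b-v)}{b(b-1)}<1$, and multiply (17) by $\frac{b-v}{b-k}$. The coefficient of $E$ becomes at most $v/(b-k)\le1$, so

$$
E+X_F+\theta X\ge\frac{db}v .
$$

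With Lemma 3, this gives

$$
E+X_F+X\ge\frac{db}v+(1-\theta)\frac{d(b-1)}k=d\Big(\frac bv+1-\frac1k-\frac{zv}{bk}\Big).
$$

By (16), $C/d$ is at least the right side of (12). ∎

## References

[1] M. Egger, C. Hofmeister, A. Wachter-Zeh, and R. Bitar, "Private aggregation in hierarchical wireless federated learning with partial and full collusion," arXiv:2306.14088.

[2] K. Bonawitz *et al.*, "Practical secure aggregation for privacy-preserving machine learning," in *Proc. ACM CCS*, 2017.

[3] X. Zhang, K. Wan, H. Sun, S. Wang, M. Ji, and G. Caire, "Optimal communication and key rate region for hierarchical secure aggregation with user collusion," arXiv:2410.14035.

[4] X. Zhang, Z. Li, K. Wan, H. Sun, M. Ji, and G. Caire, "Fundamental limits of hierarchical secure aggregation with cyclic user association," arXiv:2503.04564.

[5] M. Xu, X. Han, K. Wan, and G. Ge, "On hierarchical secure aggregation against relay and user collusion," arXiv:2511.20117.

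[6] X. Guang, Y. Bai, and R. W. Yeung, "Secure network function computation for linear functions, Part I: Source security," arXiv:2207.06757.

[7] L. Yi, J. Zhu, K. Wan, and X. Tang, "The capacity of information-theoretic secure aggregation in federated learning," arXiv:2606.07277.

[8] H. Sun, "The capacity of interactive secure summation," arXiv:2610.29954.

[9] R. J. McEliece and D. V. Sarwate, "On sharing secrets and Reed–Solomon codes," *Commun. ACM*, vol. 24, no. 9, 1981.

[10] T. Jahani-Nezhad, M. A. Maddah-Ali, S. Li, and G. Caire, "SwiftAgg+: Achieving asymptotically optimal communication loads in secure aggregation for federated learning," *IEEE J. Sel. Areas Commun.*, vol. 41, no. 4, 2023.

[11] M. Ben-Or, S. Goldwasser, and A. Wigderson, "Completeness theorems for non-cryptographic fault-tolerant distributed computation," in *Proc. ACM STOC*, 1988.

[12] N. Cai and R. W. Yeung, "Secure network coding on a wiretap network," *IEEE Trans. Inf. Theory*, vol. 57, no. 1, 2011.

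[13] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inf. Control*, vol. 36, no. 2, 1978.
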